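# Proximal Equilibria in GANs Obey a Binomial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-sum game behind a generative adversarial network (GAN) can lack a Nash equilibrium. Farnia and Ozdaglar introduced the weaker notion of a $\lambda$-proximal equilibrium. They showed that the second-order Wasserstein GAN with cost $\frac12|x-y|^2$ has one at $\lambda=1$ when its optimal discriminators form a convex set. We determine how far such a guarantee can be extended to generators that fit the data well. Let the data distribution be drawn from a smooth $m$-parameter family, and allow any generator class with $N$ parameters. We prove that, as the permitted error tends to zero, the largest possible probability of having an accurate $\lambda$-proximal equilibrium tends to exactly $\mathbb P[\operatorname{Bin}(m,\frac{\lambda}{1+\lambda})\le N]$. This value does not depend on the family, the prior or the dimension of the data, and it gives the sharp threshold $\lambda=N/(m-N)$. The upper bound has an analogue for the Jensen–Shannon GAN. We also prove a bound at finite accuracy. It shows that ReLU generators of fixed width and depth $L$ have no $\lambda$-proximal equilibrium with $\lambda\ge C/L$ for all but an exponentially small fraction of a family of smooth one-dimensional distributions.

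## 1 Introduction

A generative adversarial network [2] fits a distribution by letting a generator $G$ compete against a discriminator $D$:
$$\min_{G\in\mathcal G}\ \max_{D\in\mathcal D}\ V(G,D).$$
Farnia and Ozdaglar [1] showed that this game can fail to have a Nash equilibrium when no generator reproduces the data. They proposed to look instead for a Nash equilibrium of
$$V^{\rm prox}_\lambda(G,D)=\sup_{\widetilde D\in\mathcal D}\ V(G,\widetilde D)-\frac\lambda2\|\widetilde D-D\|^2,\tag{1.1}$$
where $\|\cdot\|$ is a Sobolev semi-norm. These $\lambda$-proximal equilibria range from the global minimax solutions at $\lambda=0$ to the Nash equilibria at $\lambda=\infty$.

Their Theorem 2 concerns the second-order Wasserstein GAN (W2GAN) with cost $\frac\eta2|x-y|^2$. It gives an equilibrium at $\lambda=1/\eta$, whatever the size of the generator, provided the set of optimal discriminators is convex. This hypothesis is at odds with a main reason for using nonlinear generators, which is that few parameters can approximate a large family of distributions. We therefore ask how large $\lambda$ can be for such a generator, if we may design it in any way.

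To make the question precise, we draw the data distribution from a smooth family with $m$ parameters. We optimize over all generator classes with $N$ parameters, and we let the permitted error tend to zero. Accuracy alone costs nothing here, since a long curve passes near every member of a bounded family. Once equilibrium is required, the answer is:

> *The best possible probability of an accurate $\lambda$-proximal equilibrium is the probability of at most $N$ heads in $m$ tosses of a coin with bias $\eta\lambda/(1+\eta\lambda)$.*

We prove both the impossibility bound and a matching construction. At the value $\lambda=1/\eta$ of [1] the coin is fair. Hence no hypothesis on the generator can give accurate equilibria at that value for typical data with substantially fewer than $m/2$ parameters, and slightly more than $m/2$ parameters suffice.

We then extend the impossibility bound to $f$-GANs. Finally, we prove a version at finite accuracy and apply it to ordinary deep ReLU networks, for which the admissible $\lambda$ must vanish as the depth grows.

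## 2 Related Work

The closest results are the existence theorems of [1]. Sidheekh, Aimen and Krishnan [5] build a convergence measure on proximal equilibria and refer to [1] for their existence. Zhang [6] studies Nash equilibria of moment-matching GANs. The papers [7, 8] obtain approximate equilibria by enlarging the networks. We know of no earlier bound on the proximal parameter that holds for all generator classes of a given size.

The objective (1.1) is an augmented Lagrangian. Rockafellar [9] related its saddle points to quadratic lower bounds on the optimal value of a perturbed problem; see also [10, 11]. Our Proposition 1 is the easy direction of that criterion. Our contribution is to determine how often the criterion can hold.

In approximation theory, continuous or Lipschitz selection of parameters is known to limit the worst-case accuracy of nonlinear methods [12, 13]. Deep ReLU networks exceed those limits through discontinuous selection [14, 15]. Our results are in the same spirit. However, they assume equilibrium only on a subset of the data family, and they give the exact maximal measure of that subset.

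The upper bound uses the weak continuity of minors [16], a known obstruction to approximation by functions with low-rank Hessians (see [17]). It also uses the smooth convex interpolation argument of [18]. Our estimate of transport maps by a duality gap is in the spirit of [19]. The construction is a laminate, as in the calculus of variations. The volume comparison at finite accuracy follows the Alexandrov–Bakelman–Pucci method.

## 3 An Initial Example on Equilibrium and Accuracy

Take $X\sim\mathcal N(\xi,1)$, $Z\sim\mathcal N(0,1)$, and generators $G_\theta(z)=z+\theta$ with $\theta$ on the grid $\delta\mathbb Z$. With $\eta=1$ and linear discriminators $D_a(x)=ax$, the W2GAN objective is $a(\xi-\theta)-a^2/2$. The best response to $\theta$ is $g=\xi-\theta$, and a direct calculation gives
$$V^{\rm prox}_\lambda(G_{\theta+\Delta},D_g)=\frac{g^2}2-g\Delta+\frac{\Delta^2}{2(1+\lambda)}.$$
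So an equilibrium exists exactly when $\xi$ is within $\delta/(2(1+\lambda))$ of the grid. It fails for a fraction $\lambda/(1+\lambda)$ of the means, however fine the grid is.

With $m$ coordinates, these failures occur independently. We will show that one continuous parameter can repair one failing coordinate, and that no generator class does better.

## 4 Review of GAN Formulations

### 4.1 W2GAN & $f$-GAN

Let $P$ be the data distribution on $\mathbb R^d$ and let $Q$ be the law of $G(Z)$. The objectives depend on $G$ only through $Q$, so we identify the two.

The W2GAN [3] has the objective
$$V_P(Q,D)=\mathbb E_P[D]-\mathbb E_Q[D^c],\qquad D^c(y)=\sup_x\ D(x)-\frac\eta2|x-y|^2.$$
Here $P$ and $Q$ have finite second moments. The discriminators are all $D\in L^1(P)$ for which $\frac\eta2|x|^2-D$ is convex and lower semicontinuous. The maximum over $D$ equals $\frac\eta2W_2(P,Q)^2$.

The $f$-GAN [4] has the objective
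$$V_P(Q,D)=\mathbb E_P[D]-\mathbb E_Q[f^*(D)].$$
We assume that $f$ is smooth on $(0,\infty)$, that $f(1)=f'(1)=0$, and that $t^2f''(t)$ is positive and bounded. This covers the Jensen–Shannon choice $f(t)=t\log t-(t+1)\log\frac{t+1}2$. The discriminators are all locally Lipschitz $D\in L^1(P)$ with values in $f'((0,\infty))$. We put $V_P=-\infty$ if $f^*(D)\notin L^1(Q)$.

In both cases, the loss of a generator and the optimal loss are
$$J(P,Q)=\sup_DV_P(Q,D),\qquad F(P)=\inf_{Q\in\mathcal G}J(P,Q).$$

### 4.2 Proximal Equilibrium

We use the semi-norm of [1] in (1.1), together with its dual:
$$\|D\|_P^2=\mathbb E_P|\nabla D|^2,\qquad \|b\|_{*,P}=\sup\Big\{\int u\,b:\ \|u\|_P\le1\Big\}.$$
Following [1, Proposition 2], the pair $(Q^*,D^*)$ is a *$\lambda$-proximal equilibrium* if
$$V_P(Q^*,D)\le V_P(Q^*,D^*)\le V^{\rm prox}_\lambda(Q,D^*)\qquad\text{for all }D\in\mathcal D,\ Q\in\mathcal G.\tag{4.1}$$
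Its *value* $V_P(Q^*,D^*)$ then equals $F(P)$. The pair remains an equilibrium for every smaller $\lambda$.

**Proposition 1.** *Let $P$ and $P'$ have the same discriminator set, and let $\lambda>0$. If $(Q^*,D^*)$ is a $\lambda$-proximal equilibrium for $P$, then*
$$F(P')\ge F(P)+\int D^*\,d(P'-P)-\frac1{2\lambda}\|P'-P\|_{*,P}^2.$$

*Proof.* See Appendix A.1. ∎

An equilibrium thus limits how sharply the optimal loss can bend downward as the data vary.

## 5 Existence of Accurate Proximal Equilibria in W2GANs

**Definition 1.** An *$m$-parameter data family* consists of distinct probability densities $p_\xi$ on $\mathbb R^d$, indexed by an open set $U\subset\mathbb R^m$, such that:

- $p_\xi(x)$ is positive, is jointly smooth in $(\xi,x)$, and has a finite second moment;
- $p_\xi(x)$ does not depend on $\xi$ for $x$ outside a fixed ball $B$;
- the derivatives $\partial_1p_\xi,\dots,\partial_mp_\xi$ with respect to $\xi$ are linearly independent at every $\xi$.

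A *prior* is an absolutely continuous probability measure $\pi$ on $U$.

An example is a Gaussian density plus a small combination of $m$ linearly independent smooth bumps of integral zero.

**Definition 2.** For $N\ge1$, an *$N$-parameter generator class* is a family $\{Q_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^N$ such that $\theta\mapsto Q_\theta$ is locally Lipschitz. The metric is $W_2$ for the W2GAN and total variation for the $f$-GAN.

There is no restriction on the set $\Theta$, the Lipschitz constants, the architecture or the latent distribution.

Let $E(\mathcal G,\lambda,\varepsilon)$ be the set of $\xi\in U$ for which the game with data $P_\xi$ has a $\lambda$-proximal equilibrium of value at most $\varepsilon$. Define
$$\Pi(N,\lambda,\varepsilon)=\sup_{\mathcal G}\ \pi\big(E(\mathcal G,\lambda,\varepsilon)\big),$$
where $\mathcal G$ runs over all $N$-parameter classes. Our upper bounds hold for outer measure and our lower bound holds for inner measure, so measurability need not be assumed.

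**Theorem 1.** *Consider the W2GAN in any dimension $d$, with any $m$-parameter data family and any prior. For all $N\ge1$ and $\lambda>0$,*
$$\lim_{\varepsilon\to0}\Pi(N,\lambda,\varepsilon)=\mathbb P\big[\operatorname{Bin}(m,\kappa)\le N\big],\qquad\kappa=\frac{\eta\lambda}{1+\eta\lambda}.$$

*Proof.* The upper bound is proved in Appendix A.3 and the construction is given in Appendix A.4. ∎

We sketch why the binomial distribution bounds every class. In suitable local coordinates, the equilibria determine a convex function of $\xi$ whose Hessian $H$ lies between $0$ and $I$. Accuracy forces the local average of $H$ to be $\kappa I$. At equilibria, $H$ has at most $N$ eigenvalues that are not small. Now toss $m$ independent coins whose biases are the eigenvalues of $H$. The probability of at most $N$ heads is nonnegative everywhere and is nearly $1$ at equilibria. It is also a linear combination of the minors of $H$, so its average is its value at $\kappa I$.

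**Corollary 1.** *Let $N<m$ and $s=\exp(-2m(\kappa-N/m)^2)$. The limit in Theorem 1 is at most $s$ if $\eta\lambda>N/(m-N)$. It is at least $1-s$ if $\eta\lambda<N/(m-N)$.*

*Proof.* Apply Hoeffding's inequality. ∎

A Nash equilibrium is $\lambda$-proximal for every $\lambda$. Letting $\lambda\to\infty$ in Theorem 1 therefore shows that accurate Nash equilibria have limiting probability zero whenever $N<m$.

## 6 Proximal Equilibrium in $f$-GANs

The existence theorems of [1] do not cover $f$-GANs. The next result limits any such theorem. Define positive definite matrices $M(\xi)$ and $A(\xi)$ by
$$v^TMv=\|v\cdot\partial p_\xi\|_{*,P_\xi}^2,\qquad v^TAv=f''(1)\int\frac{(v\cdot\partial p_\xi)^2}{p_\xi}.\tag{6.1}$$
Let $a_1(\xi),\dots,a_m(\xi)$ be the eigenvalues of $M^{-1}A$.

**Theorem 2.** *Consider an $f$-GAN as in Section 4.1, with any $m$-parameter data family, any prior $\pi$ and any $\lambda>0$. Draw $\xi\sim\pi$, and then draw independent Bernoulli variables $Y_i$ with means $\lambda a_i(\xi)/(1+\lambda a_i(\xi))$. Then*
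$$\lim_{\varepsilon\to0}\Pi(N,\lambda,\varepsilon)\le\mathbb P[Y_1+\dots+Y_m\le N].$$

*Proof.* See Appendix A.3. ∎

Replacing the data $X$ by $sX$ multiplies every $a_i$ by $s^{-2}$. For data that vary on a small spatial scale, the bound is therefore close to zero even when $N=m-1$. We do not claim that Theorem 2 is sharp.

## 7 Proximal Equilibrium with Deep ReLU Generators

Theorem 1 lets the error vanish with $m$ and $N$ fixed, and the classes that attain it are built for the purpose. To treat standard networks we need a bound at finite accuracy. We prove one for $d=\eta=1$.

Let $R=1/(100m^2)$, and draw $\xi$ uniformly from the ball of radius $R$ in $\mathbb R^m$. Let $P_\xi$ be the distribution on $[0,1]$ with quantile function
$$x_\xi(t)=t+\sum_{j=1}^m\xi_j\sqrt2\sin(\pi jt).\tag{7.1}$$
For every $m$, the densities lie between $0.95$ and $1.06$, and the quantile functions lie in one fixed ball of the Sobolev space $H^2(0,1)$. The uniform distribution already has $W_2$ error at most $R$.

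**Theorem 3.** *Consider the W2GAN with data (7.1), any $N$-parameter generator class, and $0<\lambda\le1$. The probability that there is a $\lambda$-proximal equilibrium with $W_2(P_\xi,Q^*)\le R/4$ is at most $\exp(N-\lambda m/7)$.*

*Proof.* See Appendix A.5. ∎

Taking $m=\lceil14N/\lambda\rceil$ shows that, with probability at least $1-e^{-N}$, every equilibrium has error at least $c(\lambda/N)^2$. Deep ReLU networks with $N$ weights reach error $O(N^{-4})$ on the same distributions. Since an equilibrium must be a global optimum, this has the following consequence.

**Corollary 2.** *There are constants $c,C>0$ such that the following holds for all large $L$. Let the generators be the ReLU networks of width $56$ and depth $L$, with latent variable uniform on $[0,1]$. Draw the data from (7.1) with $m=\lfloor cL^2\rfloor$. With probability at least $1-e^{-L}$, the W2GAN has no $\lambda$-proximal equilibrium for any $\lambda\ge C/L$.*

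*The same holds if the weights are confined to a sufficiently large closed box. In that case a global minimax solution exists for every $\xi$.*

*Proof.* See Appendix A.5. ∎

All our results concern global equilibria with the full discriminator sets of Section 4.1. They do not address local equilibria or the first-order Wasserstein GAN.

## References

[1] F. Farnia and A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.

[2] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[3] S. Feizi, F. Farnia, T. Ginart and D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.

[4] S. Nowozin, B. Cseke and R. Tomioka. f-GAN: Training generative neural samplers using variational divergence minimization. NeurIPS, 2016.

[5] S. Sidheekh, A. Aimen and N. C. Krishnan. On characterizing GAN convergence through proximal duality gap. ICML, 2021.

[6] S. Zhang. On the Nash equilibrium of moment-matching GANs for stationary Gaussian processes. arXiv:2203.07136.

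[7] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[8] G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo and Y. Bachrach. A limited-capacity minimax theorem for non-convex games. arXiv:2002.05820.

[9] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control 12, 1974.

[10] J.-J. Rückmann and A. Shapiro. Augmented Lagrangians in semi-infinite programming. Math. Program. 116, 2009.

[11] M. V. Dolgopolik. Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. arXiv:1802.03046.

[12] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. Manuscripta Math. 63, 1989.

[13] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. arXiv:2009.09907.

[14] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

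[15] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. JMLR 24, 2023. arXiv:2211.14400.

[16] J. M. Ball, J. C. Currie and P. J. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. J. Funct. Anal. 41, 1981.

[17] Z. Liu, J. Malý and M. R. Pakzad. Approximation by mappings with singular Hessian minors. arXiv:1710.09492.

[18] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 2017.

[19] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. Duke Math. J. 172, 2023.

[20] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[21] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. Discrete Contin. Dyn. Syst. 39, 2019.

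[22] A. Figalli. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Fix $Q\in\mathcal G$. For every $\widetilde D$ with finite penalty,
$$V_P(Q,\widetilde D)=V_{P'}(Q,\widetilde D)-\int\widetilde D\,d(P'-P)\le J(P',Q)-\int D^*d(P'-P)+\|\widetilde D-D^*\|_P\,\|P'-P\|_{*,P}.$$
Subtract $\frac\lambda2\|\widetilde D-D^*\|_P^2$ and take the supremum over $\widetilde D$. By (4.1),
$$F(P)\le J(P',Q)-\int D^*d(P'-P)+\frac1{2\lambda}\|P'-P\|_{*,P}^2.$$
Now take the infimum over $Q$. ∎

### A.2 Preliminary Lemmas

We write $\xi$ for $P_\xi$ in $V$, $J$, $F$ and the norms. For the W2GAN, dividing $D$ by $\eta$ replaces $(\eta,\lambda)$ by $(1,\eta\lambda)$, so we assume $\eta=1$.

Brenier's theorem [20] gives an optimal discriminator $D=\frac12|x|^2-\varphi$. For any such $D$, the map $T=\nabla\varphi=\mathrm{id}-\nabla D$ transports $P$ optimally to $Q$. In particular, $\|D\|_P^2=2J(P,Q)$.

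The first lemma concerns a data family near one parameter, which we take to be $0$. The matrix $M$ is defined by (6.1).

**Lemma 1.** *There are fields $e_1,\dots,e_m\in L^2(P_0;\mathbb R^d)$ with Gram matrix $M(0)$ such that $\int u\,\partial_ip_0=\int\nabla u\cdot e_i\,dP_0$ whenever $\|u\|_0<\infty$. For every $\sigma>0$ there are smooth compactly supported functions $u_i$ and vector fields $w_i$ with*
$$-\operatorname{div}w_i=\partial_ip_0,\qquad\|\nabla u_i-e_i\|_{L^2(P_0)}\le\sigma,\qquad\|w_i/p_0-e_i\|_{L^2(P_0)}\le\sigma.$$

*Proof.* Let $\mathcal H$ be the closure of $\{\nabla u:u\in C_c^\infty\}$ in $L^2(P_0;\mathbb R^d)$. It contains every weak gradient in that space. To see this, truncate the function, cut it off at a large radius, and mollify.

Since $\partial_ip_0\in C_c^\infty$ has integral zero, it equals $-\operatorname{div}w_i^0$ for some $w_i^0\in C_c^\infty$. Let $e_i$ be the projection of $w_i^0/p_0$ onto $\mathcal H$. This gives the first assertion and the existence of the $u_i$.

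A field orthogonal to all $w/p_0$ with $w\in C_c^\infty$ and $\operatorname{div}w=0$ is a gradient, by de Rham's theorem. So these fields $w/p_0$ are dense in $\mathcal H^\perp$. Subtracting a suitable such $w$ from $w_i^0$ gives $w_i$. ∎

Apply Bogovskiĭ's linear right inverse of the divergence to $\partial_ip_\xi-\partial_ip_0$. This extends $w_i$ to fields $w_i(\xi)$ that are smooth in $\xi$, have a common compact support, and satisfy $-\operatorname{div}w_i(\xi)=\partial_ip_\xi$.

For $\xi,\xi'$ near $0$, put $\Delta=\xi'-\xi$. By the continuity equation, the time-one flow $S$ of the field $\Delta\cdot w(\xi+t\Delta)/p_{\xi+t\Delta}$ transports $P_\xi$ to $P_{\xi'}$. This is Moser's construction. Uniformly on $\mathbb R^d$,
$$S-\mathrm{id}=\Delta\cdot w(\xi)/p_\xi+O(|\Delta|^2).\tag{A.1}$$
Let $D$ be an optimal W2GAN discriminator for $(P_\xi,Q)$, and let $g=\int D\,\partial p_\xi=\int\nabla D\cdot w(\xi)$. The coupling $(S,T)$ gives
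$$J(\xi',Q)\le\frac12\int|S-\mathrm{id}+\nabla D|^2dP_\xi=J(\xi,Q)+g\cdot\Delta+\frac12\int\frac{|\Delta\cdot w(\xi)|^2}{p_\xi}+O\big((\|D\|_\xi+|\Delta|)|\Delta|^2\big).\tag{A.2}$$

**Lemma 2.** *Let $\varphi_n$ be finite convex functions on $\mathbb R^d$ with $\nabla\varphi_n\to\mathrm{id}$ in $L^2_{\rm loc}$. Then $\partial\varphi_n\to\mathrm{id}$ uniformly on compact sets. For each $r$ and all large $n$, every subgradient at a point with $|x|\ge r+1$ has norm greater than $r$.*

*Proof.* By the Poincaré inequality, $\varphi_n$ tends to $|x|^2/2$ in $L^2_{\rm loc}$ after subtracting constants. For convex functions this implies locally uniform convergence. Since the limit is $C^1$, the subdifferentials also converge locally uniformly. The last statement holds because radial derivatives increase along rays. ∎

**Lemma 3.** *Let $\Psi$ be convex on $\mathbb R^m$ and differentiable at each point of a set $E$. Suppose that $\tau\ge0$ and that $\theta:E\to\mathbb R^N$ satisfies*
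$$|\nabla\Psi(\xi)-\nabla\Psi(\xi')|\le\tau|\xi-\xi'|+C|\theta(\xi)-\theta(\xi')|\qquad(\xi,\xi'\in E).$$
*Then, outside a null subset of $E$, the Hessian $\nabla^2\Psi$ has at most $N$ eigenvalues greater than $\tau$.*

*Proof.* By splitting $E$ into countably many parts, we may assume that $\theta$ is bounded. Take the closure of its graph, and keep the pairs whose first coordinate is a point of differentiability. The inequality persists, because $\nabla\Psi$ is continuous on its domain. We may therefore assume that $E$ is Borel.

By Alexandrov's theorem, the Hessian exists almost everywhere. The points of $E$ where it has $N+1$ eigenvalues above $\tau$ are covered by countably many Borel sets $E'\subset E$ of the following kind. There are $r>0$, $\tau'>\tau$ and an $(N+1)$-dimensional subspace $\Lambda$ such that $E'$ has diameter at most $r$ and
$$\Psi(\xi+v)\ge\Psi(\xi)+\nabla\Psi(\xi)\cdot v+\tfrac{\tau'}2|v|^2\qquad(\xi\in E',\ v\in\Lambda,\ |v|\le r).$$
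Take $\xi,\xi'\in E'$ with $\xi-\xi'\in\Lambda$. Adding the two inequalities and using the hypothesis gives
$$(\tau'-\tau)|\xi-\xi'|\le C|\theta(\xi)-\theta(\xi')|.$$
Each slice of $E'$ parallel to $\Lambda$ is thus a Lipschitz image of a subset of $\mathbb R^N$. It has $(N+1)$-dimensional measure zero, so $E'$ is null by Fubini's theorem. ∎

### A.3 Proof of the Upper Bound in Theorem 1 & of Theorem 2

For the W2GAN put $A=M$, so that every $a_i$ equals $1$. The two bounds then have the same form.

Fix a point of $U$ and move it to $0$. Write $A=A(0)$ and $M=M(0)$, and choose linear coordinates in which
$$A+M/\lambda=I.$$
In these coordinates the eigenvalues of $A$ are $\lambda a_i(0)/(1+\lambda a_i(0))$.

Call $(\xi,Q,D)$ *good* if $|\xi|\le\rho$ and $(Q,D)$ is a $\lambda$-proximal equilibrium for $P_\xi$ of value at most $\varepsilon$. To a good triple we attach the vector $g=\int D\,\partial p_\xi$.

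**Lemma 4.** *Let $0<\tau<1/2$. If $\rho$ and $\varepsilon$ are small enough, the following holds for every generator class.*

*(a) For a good triple and $|\xi'|\le4\rho$, with $\Delta=\xi'-\xi$,*
$$-\tfrac12\Delta^T(M/\lambda+\tau I)\Delta\le F(\xi')-F(\xi)-g\cdot\Delta\le\tfrac12\Delta^T(A+\tau I)\Delta.$$

*(b) For two good triples with $\xi\ne\xi'$,*
$$|g'-g-A\Delta|\le\tau|\Delta|+C_\tau\operatorname{dist}(Q,Q'),$$
*where the distance is the one in Definition 2.*

*(c) For fixed $\rho$, we have $g\to0$ as $\varepsilon\to0$, uniformly over classes and good triples.*

*Proof.* Put $h=|\Delta|$, and fix $\sigma\le1$ in Lemma 1. Terms written $o(1)$ tend to zero as $\rho,\varepsilon\to0$ with $\sigma$ fixed, uniformly over classes and triples. We write $o(h^k)$ for $o(1)h^k$. The constants $C$, and those in $O(\sigma)$, do not depend on $\sigma$. At the end we choose $\sigma$ small, and then $\rho$ and $\varepsilon$.

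For each game we check below that
$$\inf_{c\in\mathbb R}\|D-c\|_{L^1(B)}\to0\quad\text{as }\varepsilon\to0.\tag{A.3}$$
This gives (c).

The remainder $p_{\xi'}-p_\xi-\Delta\cdot\partial p_\xi$ is $O(h^2)$, has integral zero, and is supported in $B$. Hence (A.3) also gives $\int D\,(p_{\xi'}-p_\xi)=g\cdot\Delta+o(h^2)$. The Poincaré inequality on $B$ and the uniform convergence $p_\xi/p_0\to1$ give $\|p_{\xi'}-p_\xi\|_{*,\xi}^2=\Delta^TM\Delta+o(h^2)$. The lower bound in (a) now follows from Proposition 1.

**Proof for W2GANs.** We have $\|D\|_\xi^2\le2\varepsilon$, so (A.3) follows from the Poincaré inequality. Inequality (A.2) gives
$$F(\xi')-F(\xi)-g\cdot\Delta\le\tfrac12\Delta^TM\Delta+(O(\sigma)+o(1))h^2,$$
which is the upper bound in (a).

For (b), let $T=\mathrm{id}-\nabla D$ and $T'=\mathrm{id}-\nabla D'$.

**Claim.** *For each fixed continuous, compactly supported $a\ge0$, and all small enough $\rho$ and $\varepsilon$,*
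$$\int a\,|T'-T|\,dP_0\le C\|a\|_{L^2(P_0)}\,h.\tag{A.4}$$

Apply the equilibrium condition at $\xi$ to the generator $Q'$. It gives a discriminator $\widetilde D=\frac12|x|^2-\widetilde\varphi$ with
$$V_\xi(Q',\widetilde D)-\tfrac\lambda2\|\widetilde D-D\|_\xi^2\ge F(\xi)-h^2.$$
Let $\Gamma=F(\xi')-V_{\xi'}(Q',\widetilde D)\ge0$. Then
$$\Gamma+\tfrac\lambda2\|\widetilde D-D\|_\xi^2\le F(\xi')-F(\xi)+h^2-\int\widetilde D\,(p_{\xi'}-p_\xi)\le Ch^2+Ch\|\widetilde D-D\|_\xi.$$
Thus $\Gamma\le Ch^2$ and $\|\widetilde D-D\|_\xi\le Ch$. Put $\widetilde T=\nabla\widetilde\varphi$. By the Cauchy–Schwarz inequality, it suffices to prove (A.4) with $\widetilde T$ in place of $T$.

Since $\widetilde D^c=\widetilde\varphi^*-\frac12|y|^2$, we have $\Gamma=\int\gamma\,dP_{\xi'}$, where
$$\gamma(x)=\widetilde\varphi(x)+\widetilde\varphi^*(T'x)-x\cdot T'x\ge0.$$
For any vector $v$, we have $\widetilde\varphi^*(T'x)\ge(x+v)\cdot T'x-\widetilde\varphi(x+v)$ and $\widetilde\varphi(x-v)\ge\widetilde\varphi(x)-v\cdot\widetilde Tx$. Together these give
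$$v\cdot(T'x-\widetilde Tx)\le\gamma(x)+\widetilde\varphi(x+v)+\widetilde\varphi(x-v)-2\widetilde\varphi(x).\tag{A.5}$$

For a convex function $\phi$ of one variable, the integral over $[t_0,t_1]$ of its second difference with step $s$ is at most $s^2(\phi'(t_1+s)-\phi'(t_0-s))$. Lemma 2 applies to $\widetilde\varphi$, because $\|\widetilde D\|_\xi=o(1)$. So on a fixed axis-parallel cube $K$, each coordinate second difference of $\widetilde\varphi$ has integral at most $2s^2|K|$ once $s,\rho,\varepsilon$ are small.

Use (A.5) with $v$ equal to $\pm s$ times each coordinate vector. We obtain
$$s\int_K|T'-\widetilde T|\le d\int_K\gamma+2ds^2|K|.$$
Take $s^2=|K|^{-1}\int_K\gamma$, which is $o(1)$. If this integral vanishes, let $s\to0$ instead. The result is
$$\int_K|T'-\widetilde T|\le3d\Big(|K|\int_K\gamma\Big)^{1/2}.$$

Cover the support of $a$ by finitely many cubes of a fixed grid. Choose the grid so fine that $p_0$ varies by a factor of at most $2$ on each cube and $\sum_K(\max_Ka)^2P_0(K)\le2\|a\|_{L^2(P_0)}^2$. Summing over the cubes with the Cauchy–Schwarz inequality bounds $\int a|T'-\widetilde T|\,dP_0$ by $C\|a\|_{L^2(P_0)}\Gamma^{1/2}$. This proves the claim.

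We now compare $g_i$ with the statistic $\int u_i\,dQ$, where $u_i$ comes from Lemma 1. We have
$$\int u_i\,d(Q'-Q)=\int u_i(T')\,(p_{\xi'}-p_\xi)+\int\big(u_i(T')-u_i(T)\big)\,dP_\xi.$$
By Lemma 2, $T'=\mathrm{id}+o(1)$ on $B$. So the first term is $(M\Delta)_i+(O(\sigma)+o(1))h$.

By Lemma 2 again, the second integrand vanishes outside a fixed ball. On that ball it equals $\nabla u_i\cdot(T'-T)+o(1)|T'-T|$. By (A.4), the second term is $\int\nabla u_i\cdot(T'-T)\,dP_0+o(h)$.

On the other hand, (A.3) and (A.4) give
$$g_i'-g_i=\int D'(\partial_ip_{\xi'}-\partial_ip_\xi)+\int\nabla(D'-D)\cdot w_i(\xi)=-\int(T'-T)\cdot w_i+o(h).$$
Adding the two expansions yields
$$g_i'-g_i-(M\Delta)_i+\int u_i\,d(Q'-Q)=\int\Big(\nabla u_i-\frac{w_i}{p_0}\Big)\cdot(T'-T)\,dP_0+(O(\sigma)+o(1))h.$$
The integral on the right is $O(\sigma)h$, by (A.4) with $a=|\nabla u_i-w_i/p_0|$. Finally, $|\int u_i\,d(Q'-Q)|\le\operatorname{Lip}(u_i)\,W_2(Q,Q')$. This proves (b).

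**Proof for $f$-GANs.** Varying the maximizer $D$ by test functions gives $P_\xi=(f^*)'(D)\,Q$. So $Q$ has a continuous positive density $q$, and $D=f'(p_\xi/q)$.

Put $j_q(\xi')=\int qf(p_{\xi'}/q)$. Young's inequality gives $F\le j_q$, with equality at $\xi$. Also $g=\nabla j_q(\xi)$.

For each $t>0$ there is $c_t>0$ with $f(r)\ge c_t(|r-1|-t)$ for all $r$. Hence $\|q-p_\xi\|_1\to0$ as $\varepsilon\to0$. The function $s\mapsto f'(1/s)$ vanishes at $1$, and it is Lipschitz because $r^2f''(r)$ is bounded. This gives (A.3), as well as
$$|\nabla j_q(\xi')-\nabla j_{q'}(\xi')|\le C\|q-q'\|_1.$$

With $p=p_{\xi'}$ and $r=p/q$,
$$\nabla^2j_q(\xi')=\int_B\Big(rf''(r)\frac{\partial p\,\partial p^T}{p}+f'(r)\,\partial^2p\Big).$$
As functions of $s=1/r$, both $rf''(r)-f''(1)$ and $f'(r)$ are continuous, vanish at $1$, and are $O(1+s)$. For every $t>0$ they are therefore bounded in absolute value by $t+C_t|s-1|$. It follows that $\nabla^2j_q=A+o(1)$ on $\{|\xi'|\le4\rho\}$. This gives the upper bound in (a). Together with the bound on $\nabla j_q-\nabla j_{q'}$, it also gives (b). ∎

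We now fix $\tau$ and $\rho$ as in Lemma 4 and finish the proof in three steps.

**Step 1: a convex interpolant.** Let $E$ be the set of $\xi$ that occur in good triples, and choose one triple for each. Take $\varepsilon$ so small that $|g|\le\rho/2$ for all of them. Define
$$H_\tau=\frac{A+\tau I}{1+2\tau},\qquad\Phi(\xi)=\frac12\xi^TH_\tau\xi-\frac{F(\xi)}{1+2\tau},\qquad y_\xi=H_\tau\xi-\frac g{1+2\tau}.$$
Note that $0\preceq H_\tau\preceq I$. For $\xi\in E$ put
$$\ell_\xi(x)=\Phi(\xi)+y_\xi\cdot(x-\xi),\qquad\ell_\xi^+(x)=\ell_\xi(x)+\tfrac12|x-\xi|^2.$$
Since $A+M/\lambda=I$, Lemma 4(a) says that $\ell_\xi\le\Phi\le\ell_\xi^+$ on the ball of radius $4\rho$.

For $\xi,\xi'\in E$, the function $\ell_{\xi'}^+-\ell_\xi$ has its global minimum at $\xi'+y_\xi-y_{\xi'}$. This point lies in that ball, so $\ell_\xi\le\ell_{\xi'}^+$ on all of $\mathbb R^m$.

Let $\Psi=\big(\sup_{\xi\in E}(\ell_\xi^+)^*\big)^*$. Then $\ell_\xi\le\Psi\le\ell_\xi^+$ for all $\xi\in E$. The function $\Psi$ is the conjugate of a proper closed $1$-strongly convex function, so it is convex and its gradient is $1$-Lipschitz. Therefore
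$$0\preceq\nabla^2\Psi\preceq I\quad\text{almost everywhere},\qquad\nabla\Psi(\xi)=y_\xi\quad\text{on }E.$$
If $E$ is empty, take $\Psi=0$.

**Step 2: a polynomial that detects low rank.** For a symmetric matrix $H$, let $\beta_N(H)$ be the sum of the coefficients of $t^0,\dots,t^N$ in
$$\det(I-H+tH).$$
This is a linear combination of $1$ and the minors of $H$. If $0\preceq H\preceq I$, it is the probability of at most $N$ heads among independent coins whose biases are the eigenvalues of $H$.

Cover $\Theta$ by countably many sets on which $\theta\mapsto Q_\theta$ is Lipschitz. On each corresponding part of $E$, Lemma 4(b) gives the hypothesis of Lemma 3 with $2\tau$ in place of $\tau$. So at almost every point of $E$, all but at most $N$ eigenvalues of $\nabla^2\Psi$ are at most $2\tau$. Hence
$$(1-2\tau)^m\,\mathbf 1_E\le\beta_N(\nabla^2\Psi)\quad\text{almost everywhere}.\tag{A.6}$$
The right side is measurable, so (A.6) also holds for a measurable hull of $E$.

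**Step 3: passage to the limit.** Take any $\varepsilon_n\to0$ and any $N$-parameter classes $\mathcal G_n$. Let $E_n$ be a measurable hull of $E(\mathcal G_n,\lambda,\varepsilon_n)$. Along a subsequence, $\mathbf 1_{E_n}$ converges weak-* in $L^\infty(U)$ to a function $\chi$. Since $\pi$ is absolutely continuous, $\pi(E_n)\to\int\chi\,d\pi$.

Let $\Psi_n$ be the interpolants from Step 1. Along a further subsequence, $\nabla\Psi_n\to\nabla\Psi_\infty$ uniformly on the ball of radius $\rho$. By Lemma 4(c),
$$\int_{|\xi|\le\rho}\chi\,|\nabla\Psi_\infty-H_\tau\xi|=\lim_n\int_{|\xi|\le\rho}\mathbf 1_{E_n}|\nabla\Psi_n-H_\tau\xi|=0.$$
Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Thus $\nabla^2\Psi_\infty=H_\tau$ at almost every point of this ball where $\chi>0$.

If uniformly Lipschitz maps converge uniformly, then every minor of their Jacobians converges weak-* in $L^\infty$ to the corresponding minor of the limit [16]. Passing to the limit in (A.6) therefore gives
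$$(1-2\tau)^m\chi\le\beta_N(H_\tau)\quad\text{almost everywhere on }\{|\xi|\le\rho\}.$$
If $0$ is a Lebesgue point of $\chi$, letting $\tau\to0$ gives $\chi(0)\le\beta_N(A)$.

The point moved to $0$ was arbitrary. So $\chi(\xi)\le\mathbb P[Y_1+\dots+Y_m\le N\mid\xi]$ for almost every $\xi\in U$. Integrating against $\pi$ proves both upper bounds. The limits in $\varepsilon$ exist because $\Pi$ is monotone in $\varepsilon$. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Fix a point of $U$, move it to $0$, and now choose linear coordinates with $M(0)=I$. Pick $b\in C_c^\infty(B)$ with integral zero that has unit norm and is orthogonal to every $\partial_ip_0$ in the inner product of $\|\cdot\|_{*,0}$.

For small $\zeta=(y,z)\in\mathbb R^m\times\mathbb R$, let $Q_\zeta$ have density $p_\zeta=p_y+zb$. Near $0$ this is an $(m+1)$-parameter data family, with Gram matrix $I$ at $0$. We identify $\xi$ with $(\xi,0)$. Recall that $1-\kappa=1/(1+\lambda)$.

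**Lemma 5.** *For each $0<\tau<1/4$ there is $\rho>0$ with the following property. Let $|\xi|,|\zeta|,|\zeta'|\le\rho$ and $\Delta=\zeta'-\zeta$. Let $D$ be an optimal discriminator for $(P_\xi,Q_\zeta)$, and put $n=\int D^c\,\partial p_\zeta\in\mathbb R^{m+1}$. Then:*

*(a) $|n-(\xi-\zeta)|\le\tau|\xi-\zeta|$ and $\frac12|\xi-\zeta|\le W_2(P_\xi,Q_\zeta)\le2|\xi-\zeta|$.*

*(b) $J(\xi,Q_{\zeta'})\le J(\xi,Q_\zeta)-n\cdot\Delta+|\Delta|^2$.*

*(c) $V_\lambda^{\rm prox}(Q_{\zeta'},D)\ge J(\xi,Q_\zeta)-n\cdot\Delta+\frac12(1-\kappa-\tau)|\Delta|^2$ in the game with data $P_\xi$.*

*Proof.* Apply Lemma 1 to the enlarged family. Here $o(1)$ refers to $\rho\to0$ with $\sigma$ fixed. Write $D=\frac12|x|^2-\varphi$, $\psi=D^c$ and $W=W_2(P_\xi,Q_\zeta)$. The map $\nabla\varphi^*=\mathrm{id}+\nabla\psi$ transports $Q_\zeta$ optimally to $P_\xi$, and $\|\psi\|_{Q_\zeta}=W$.

(a) By (A.1), $W\le(1+O(\sigma)+o(1))|\xi-\zeta|$. Since $n_i=\int\nabla\psi\cdot w_i(\zeta)$, we also have $|n|\le(1+O(\sigma)+o(1))W$. Taylor's formula gives
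$$\int u_i\,d(P_\xi-Q_\zeta)=\int\nabla u_i\cdot\nabla\psi\,dQ_\zeta+o(1)W=n_i+(O(\sigma)+o(1))W.$$
The left side equals $(\xi-\zeta)_i+(O(\sigma)+o(1))|\xi-\zeta|$. These estimates prove (a).

(b) This is (A.2) with the two distributions exchanged, and with $-\psi$ in place of $D$.

(c) We first show that $\nabla^2\varphi=I+o(1)$ uniformly on compact sets. We use two results from Caffarelli's regularity theory.

- A Brenier potential between continuous positive densities on $\mathbb R^d$ solves its Monge–Ampère equation in the Alexandrov sense [21]. Here the equation is $\det\nabla^2\varphi=p_\xi/p_\zeta(\nabla\varphi)$.
- Suppose that a section of a solution lies between concentric balls of radii $1$ and $2$, and that the right side lies between two positive constants there. Then the solution is $C^{1,\alpha}$ on the ball of radius $1/2$, for some $\alpha>0$. It is $C^{2,\alpha}$ there if the right side is $C^\alpha$ on the section. The bounds depend only on these data [22, Chapter 4].

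By Lemma 2, the sections of height $1$ at points of a compact set approach balls of radius $\sqrt2$. The right side is uniformly bounded above and below on them. The $C^{1,\alpha}$ bound makes the right side uniformly Hölder on compact sets, so $\varphi$ is locally bounded in $C^{2,\alpha}$. The Arzelà–Ascoli theorem now gives $\nabla^2\varphi=I+o(1)$.

Put $v=-\Delta\cdot u/(1+\lambda)$. For small $\rho$ and $0\le t\le1$, the function $\varphi-tv$ is convex. In particular, $D+v$ is a discriminator. We claim that, uniformly in $x\in\mathbb R^d$,
$$(D+v)^c(x)=\psi(x)+v(\nabla\varphi^*(x))+\tfrac12|\nabla v(x)|^2+o(1)|\Delta|^2.\tag{A.7}$$

Outside a fixed ball, neither $x$ nor $\nabla\varphi^*(x)$ lies in the support of $u$, by Lemma 2. There both sides equal $\psi(x)$.

Inside that ball, let $x_t$ solve $\nabla(\varphi-tv)(x_t)=x$. Lemma 2 gives $x_t=x+o(1)$. The first two derivatives of $t\mapsto(\varphi-tv)^*(x)$ are
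$$v(x_t)\qquad\text{and}\qquad\nabla v(x_t)^T\big[\nabla^2(\varphi-tv)(x_t)\big]^{-1}\nabla v(x_t)=|\nabla v(x)|^2+o(1)|\Delta|^2.$$
This proves (A.7).

Next, $\psi$ is $o(1)$ on $B$ up to an additive constant. Therefore
$$V_\xi(Q_{\zeta'},D)=J(\xi,Q_\zeta)-n\cdot\Delta+o(1)|\Delta|^2.$$
Also $\int v\,dP_\xi=\int v(\nabla\varphi^*)\,dQ_\zeta$. So (A.7) gives
$$\begin{aligned}V_\xi(Q_{\zeta'},D+v)-V_\xi(Q_{\zeta'},D)-\tfrac\lambda2\|v\|_\xi^2&=-\int v(\nabla\varphi^*)(p_{\zeta'}-p_\zeta)-\tfrac{1+\lambda}2\|v\|_0^2+o(1)|\Delta|^2\\&=\Big(\frac1{1+\lambda}-\frac1{2(1+\lambda)}+O(\sigma)+o(1)\Big)|\Delta|^2.\end{aligned}$$
This proves (c). ∎

**The local construction.** Fix $\kappa'\in(\kappa,1)$ and a constant $c$ with $1-\kappa'<c<1-\kappa$. Let $k$ be large, and use Lemma 5 with $\tau=k^{-2}$. The constants in $O(\cdot)$ below depend only on $m$. Let $\Omega$ be a compact neighborhood of $0$ inside $\{|y|\le\rho/2\}$.

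For small $\delta>0$, let $\omega$ be the $\delta$-periodic function with $\omega(t)=\frac c2t(\delta-t)$ on $[0,\delta]$. Then $\omega(t)+\frac c2t^2$ is convex. Define
$$\zeta(y)=\Big(y,\ k\delta+\frac1{k\delta}\sum_{i=1}^m\omega(y_i)\Big),\qquad y\in\Omega.$$
The last coordinate is $k\delta(1+O(k^{-2}))$. The generator class is
$$\mathcal G_\Omega=\big\{Q_{\zeta(y)}:\ y\in\Omega\text{ has at most }N\text{ coordinates outside }\delta\mathbb Z\big\}.$$

Given $\xi\in\Omega$, let $y^*$ minimize $J(\xi,Q_{\zeta(y)})$ over *all* $y\in\Omega$. Put $\zeta^*=\zeta(y^*)$, and let $D$ and $n$ be as in Lemma 5 for the pair $(\xi,\zeta^*)$.

Comparison with $y=\xi$ and part (a) give $|\xi-\zeta^*|=O(k\delta)$. We exclude the $\xi$ within distance $O(k\delta)$ of the boundary of $\Omega$, so that $y^*$ is interior. Part (a) also gives
$$n_i=\xi_i-y_i^*+O(\delta/k)\quad(i\le m),\qquad n_{m+1}=-\nu k\delta,\qquad\nu=1+O(k^{-2}).$$
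For $\Delta=\zeta(y)-\zeta^*$ we therefore have
$$-n\cdot\Delta=\sum_{i=1}^m\Big[\nu\big(\omega(y_i)-\omega(y_i^*)\big)-n_i(y_i-y_i^*)\Big].$$

By part (b) and the minimality of $y^*$, each summand has nonnegative directional derivatives at $y_i^*$. Adding $\frac{\nu c}2(y_i-y_i^*)^2$ makes the summand convex, with its minimum value $0$ at $y_i^*$. Hence
$$-n\cdot\Delta\ge-\tfrac{\nu c}2|\Delta|^2.$$
For large $k$ we have $\nu c<1-\kappa-\tau$. Part (c) then gives
$$V_\lambda^{\rm prox}(Q_{\zeta(y)},D)\ge J(\xi,Q_{\zeta^*})\qquad\text{for all }y\in\Omega.$$
So $(Q_{\zeta^*},D)$ is a $\lambda$-proximal equilibrium for $\mathcal G_\Omega$ whenever $Q_{\zeta^*}$ belongs to this class. Its value is $O(k^2\delta^2)$.

Suppose that $y_i^*\notin\delta\mathbb Z$, and let $t$ be the midpoint of its grid interval. The first-order condition is $n_i=\nu\omega'(y_i^*)=-\nu c(y_i^*-t)$. Thus
$$\xi_i-t=(1-\nu c)(y_i^*-t)+O(\delta/k),$$
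and $|\xi_i-t|\le\kappa'\delta/2$ for large $k$.

It follows that $Q_{\zeta^*}\in\mathcal G_\Omega$ whenever at most $N$ coordinates of $\xi$ are within $\kappa'\delta/2$ of a midpoint. Now fix $k$ and let $\delta\to0$. By the Riemann–Lebesgue lemma, $\xi/\delta$ becomes uniformly distributed modulo $\mathbb Z^m$ under the restriction of $\pi$ to $\Omega$. If $\Omega$ has null boundary, the prior mass of the admissible $\xi$ therefore tends to
$$\pi(\Omega)\,\mathbb P[\operatorname{Bin}(m,\kappa')\le N].$$

**The global construction.** The construction applies to every sufficiently small closed ball about any point of $U$. By the Vitali covering theorem, finitely many disjoint such balls $\Omega_j$ carry prior mass as close to $1$ as we wish. Let $\mathcal G=\bigcup_j\mathcal G_{\Omega_j}$, where each piece uses its own coordinates and its own $b$.

By (A.1), $\mathcal G$ is a finite union of $W_2$-Lipschitz images of bounded subsets of $\mathbb R^N$. Placing those subsets far apart makes $\mathcal G$ an $N$-parameter class. Each member is generated from $Z\sim\mathcal N(0,I_d)$ by a Brenier map.

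It remains to check (4.1) for $\xi\in\Omega_j$ and a generator $Q$ from another ball. The densities $p_\xi$ are distinct and the balls are compact. So $J(\xi,Q)\ge c_0>0$ uniformly, for all small $\delta$.

Let $D_Q$ be an optimal discriminator for $(P_\xi,Q)$, and let $t=1/(1+4\lambda)$. The objective is concave in the discriminator and vanishes at $0$. Testing (1.1) with $tD_Q$ gives
$$V_\lambda^{\rm prox}(Q,D)\ge(t-2\lambda t^2)J(\xi,Q)-2\lambda J(\xi,Q_{\zeta^*})\ge\tfrac12tc_0-2\lambda J(\xi,Q_{\zeta^*}).$$
For small $\delta$ this exceeds $J(\xi,Q_{\zeta^*})$, as required.

For every $\varepsilon>0$ we conclude that
$$\Pi(N,\lambda,\varepsilon)\ge\pi\Big(\bigcup_j\Omega_j\Big)\,\mathbb P[\operatorname{Bin}(m,\kappa')\le N].$$
Let the first factor tend to $1$, and then let $\kappa'\to\kappa$. ∎

### A.5 Proof of Theorem 3 & Corollary 2

**Proof of Theorem 3.** We may assume $N<m$. Let $s_j(t)=\sqrt2\sin(\pi jt)$, and let $r_\theta$ be the quantile function of $Q_\theta$. In one dimension,
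$$J(\xi,Q_\theta)=\tfrac12\|x_\xi-r_\theta\|_{L^2(0,1)}^2.$$
The vector $y_\theta=(\langle r_\theta-\mathrm{id},s_j\rangle)_{j\le m}$ is locally Lipschitz in $\theta$. The function
$$\Phi(\xi)=\tfrac12|\xi|^2-F(\xi)=\sup_\theta\Big(\xi\cdot y_\theta-\tfrac12\|r_\theta-\mathrm{id}\|_2^2\Big)$$
is convex, and the right side extends it to $\mathbb R^m$.

Let $(Q_\theta,D)$ be an equilibrium at $\xi$ with error at most $R/4$. Then $y_\theta\in\partial\Phi(\xi)$ and $D'\circ x_\xi=x_\xi-r_\theta$. The vector $g=\xi-y_\theta$ has norm at most $R/4$.

Let $\xi'$ lie in the ball of radius $R$. Put $\Delta=\xi'-\xi$, $v=\sum_j\Delta_js_j$, and $X_s=x_{\xi+s\Delta}$ for $0\le s\le1$. Orthogonality and the Cauchy–Schwarz inequality give
$$\|v\|_\infty\le\sqrt{2m}\,|\Delta|,\qquad\|v'\|_2\le\pi m|\Delta|,\qquad|X_s'-1|\le0.05,\qquad\|X_s''\|_2\le0.1.$$
In particular, $\|u'\circ X_s\|_2\le1.1\|u\|_\xi$ for all $u\in H^1(0,1)$. Since
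$$\int u\,d(P_{\xi'}-P_\xi)=\int_0^1\langle u'\circ X_s,v\rangle\,ds,$$
we get $\|P_{\xi'}-P_\xi\|_{*,\xi}\le1.1|\Delta|$.

For smooth $u$, integration by parts gives
$$\Big|\frac{d^2}{ds^2}\int_0^1u(X_s)\,dt\Big|=\Big|\int_0^1u'(X_s)\Big(\frac{v^2}{X_s'}\Big)'dt\Big|\le11\,m^{3/2}\|u\|_\xi|\Delta|^2.$$
The resulting Taylor bound extends to $H^1(0,1)$ by density. Apply it to $D$, which has $\|D\|_\xi\le R$:
$$\Big|\int D\,d(P_{\xi'}-P_\xi)-g\cdot\Delta\Big|\le0.1|\Delta|^2.$$
Proposition 1 and $\lambda\le1$ now give
$$F(\xi')\ge F(\xi)+g\cdot(\xi'-\xi)-\frac{|\xi'-\xi|^2}\lambda\qquad\text{for all }|\xi'|\le R.\tag{A.8}$$

Let $E$ be the Borel set of points $\xi$ in the open ball with the following properties:

- $\Phi$ is twice differentiable at $\xi$, and its Hessian has rank at most $N$;
- the vector $g(\xi)=\xi-\nabla\Phi(\xi)$ has norm at most $R/4$ and satisfies (A.8).

Apply Lemma 3 with $\tau=0$ on countably many pieces of $\Theta$. Together with Alexandrov's theorem, it shows that $E$ contains the event in the theorem up to a null set.

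Put $\mu=\lambda/4$ and $\mathcal T(\xi)=\xi+\mu g(\xi)$ for $\xi\in E$. Adding (A.8) at two points of $E$ gives
$$(\mathcal T\xi'-\mathcal T\xi)\cdot(\xi'-\xi)\ge\tfrac12|\xi'-\xi|^2,$$
so $\mathcal T$ is injective. Its image lies in the ball of radius $(1+\mu/4)R$.

The derivative of $\mathcal T$ is $I+\mu(I-\nabla^2\Phi)$. All its eigenvalues are at least $1/2$ by (A.8), and at least $m-N$ of them equal $1+\mu$. The map is differentiable at each point of $E$, so $E$ is a countable union of sets on which it is Lipschitz. The area formula therefore bounds the probability of $E$ by
$$\frac{2^N(1+\mu/4)^m}{(1+\mu)^{m-N}}\le\Big(\frac52\Big)^N\exp\Big(-\frac{3\mu m}{4(1+\mu)}\Big)\le\exp\Big(N-\frac{\lambda m}7\Big).\qquad∎$$

**Proof of Corollary 2.** We use Siegel's theorem [15, Theorem 1] with $d=1$ and $s=p=q=2$. It states that every $x\in H^2(0,1)$ can be approximated in $L^2(0,1)$, to within $C_0\|x\|_{H^2}L^{-4}$, by a ReLU network of width $56$ and depth $L$.

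The functions (7.1) are uniformly bounded in $H^2$, and $W_2(P_\xi,Q_\theta)\le\|x_\xi-G_\theta\|_2$. For small enough $c$ and $m=\lfloor cL^2\rfloor$, every $P_\xi$ is therefore within distance $R/8$ of the generator class. An equilibrium minimizes this distance, so every equilibrium has error at most $R/4$.

The networks form an $N$-parameter class with $N\le3192L$. Theorem 3 with $\lambda=C/L$ bounds the probability of an equilibrium by
$$\exp\Big(3192L-\frac{Cm}{7L}\Big).$$
This is at most $e^{-L}$ if $C$ is large enough and $L$ is large. An equilibrium for a larger $\lambda$ is also an equilibrium for $C/L$, so the same bound covers all $\lambda\ge C/L$ at once.

By compactness of the data family, finitely many networks suffice to bring every $P_\xi$ within $R/4$. The argument therefore applies to any closed box that contains their weights. On such a box the continuous loss attains its minimum. ∎
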